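# A short proof that alldifferent can be made bounds consistent in sorting time

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint solvers prune their search by removing values that cannot take part in a solution. For an alldifferent constraint over $n$ integer intervals, bounds consistency asks for the least and greatest value that each variable takes in a solution. It is known that these can be found in $O(n\log n)$ time, and on a word RAM in $O(n)$ time once the interval endpoints are sorted. We give a short, self-contained proof of both bounds. The values of a greedy assignment are passed through a stack, and each new bound is read directly off that stack. Correctness follows from one pigeonhole argument and one cyclic exchange of values.

## 1 Introduction

A constraint solver alternates between guessing values and pruning the domains of its variables. Much of the pruning is done by algorithms tailored to particular constraints. Among the most common is alldifferent, which forbids any two of its variables to share a value.

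Pruning algorithms of several strengths are known for this constraint (see van Hoeve [10] for a survey). Régin [9] uses matchings to enforce domain consistency, and Leconte [4] uses Hall intervals to enforce range consistency. For bounds consistency, Puget [8] obtains $O(n\log n)$ time by keeping counters in a balanced tree. Mehlhorn and Thiel [7] obtain linear time after sorting, by computing Glover's greedy matching [3] and then the strongly connected components of an associated graph. López-Ortiz, Quimper, Tromp and van Beek [6] return to Hall intervals and discard the dominated counters. Their algorithm takes $O(n\log n)$ time with path compression, or linear time after sorting with the set union structure of Gabow and Tarjan [2].

In this paper we prove the result of [6], with both time bounds, by a simpler algorithm and argument. The closest earlier work is that of Mehlhorn and Thiel, who also follow Glover's matching with a stack-based sweep. Our observation is that the components need never be formed. A stack of single values, governed by one popping rule, already contains the answers. The entries that remain describe a solution attaining the new bound, and the entries that were popped show that no smaller value is possible. The proof does not use Hall's theorem or any result from matching theory, and the $O(n\log n)$ bound needs no union-find structure.

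## 2 Background

We write $[a,b]$ for the set of integers $v$ with $a\le v\le b$, and $[a,b)$ for $[a,b-1]$. The input consists of variables $x_1,\dots,x_n$ with nonempty domains $[\min_i,\max_i]$.

**Definition 1 (Solution)** A *solution* gives each variable a value from its domain so that no value is used twice.

**Definition 2 (Bounds Consistency)** The constraint is *bounds consistent* if, for every $i$, some solution has $x_i=\min_i$ and some solution has $x_i=\max_i$.

When a solution exists, let $\min'_i$ and $\max'_i$ be the least and greatest value of $x_i$ over all solutions. Shrinking each domain to $[\min'_i,\max'_i]$ loses no solution, and therefore makes the constraint bounds consistent.

**Example 1 (Puget [8])** Let $x_1,\dots,x_6$ have domains $[3,4]$, $[2,4]$, $[3,4]$, $[2,5]$, $[3,6]$, $[1,6]$. The shrunken domains are $[3,4]$, $\{2\}$, $[3,4]$, $\{5\}$, $\{6\}$, $\{1\}$.

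As in earlier work, comparing, incrementing or negating a value takes one step. A *word RAM* also performs arithmetic, shifts and Boolean operations on $O(\log n)$-bit integers in constant time. We do not require the domains to lie in a range of size $O(n)$.

## 3 Our result

The following statement collects what is established in Section 3 of [6].

**Theorem 1** *Given $n$ nonempty integer intervals as domains, one can compute all the bounds $\min'_i$ and $\max'_i$, or determine that there is no solution,*

*(i) in $O(n\log n)$ time;*

*(ii) in $O(n)$ time on a word RAM, if the variables are supplied both in order of $\min_i$ and in order of $\max_i$.*

It is enough to compute the lower bounds. As Puget observed, the upper bounds come from a second run on the domains $[-\max_i,-\min_i]$, whose sorted orders are the given ones reversed. We number the variables so that $\max_1\le\dots\le\max_n$.

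### 3.1 Finding a solution

We begin with Glover's rule [3]. Sweep through the integers $t$ in increasing order. Call $x_j$ *waiting* at $t$ if $\min_j\le t$ and $x_j$ has not yet received a value. If any variable is waiting, give $t$ to the waiting variable of least index.

Each $x_j$ thus receives a different value $m_j\ge\min_j$, which may exceed $\max_j$. We say that $x_j$ *owns* $m_j$, and call $d(m_j)=\max_j$ the *deadline* of that value. A value $v$ with no owner has $d(v)=\infty$.

If $\min_j\le v<m_j$, then $x_j$ was waiting at $v$ and was passed over. Hence

$$\text{every } v\in[\min\nolimits_j,m_j) \text{ has an owner of index less than } j, \text{ and so } d(v)\le\max\nolimits_j. \tag{1}$$

The next lemma uses this property to justify both failure and pruning.

**Lemma 1 (Exclusion)** *Let $\min_i\le w\le m_i$, and suppose that $d(v)<w$ for all $v\in[\min_i,w)$. Then every solution has $x_i\ge w$.*

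**Proof:** Let $a$ be the least integer such that $d(v)<w$ for all $v\in[a,w)$. It exists because only $n$ deadlines are finite. We have $a\le\min_i$ by hypothesis, and $d(a-1)\ge w$ by minimality.

Let $x_j$ own a value in $[a,w)$, so that $\max_j<w$. Then $\min_j\ge a$, since otherwise (1) would give $d(a-1)\le\max_j<w$. The $w-a$ owners of the values in $[a,w)$ therefore have their domains inside $[a,w)$, and in any solution they use up all of these values. The variable $x_i$ is not among them, because $m_i\ge w$. Its value is at least $\min_i\ge a$, so it is at least $w$. ∎

Suppose that $m_i>\max_i$ for some $i$. By (1), the lemma applies with $w=m_i$. Any solution would have $x_i\ge m_i>\max_i$, so there is none. If instead $m_i\le\max_i$ for all $i$, then $m=(m_1,\dots,m_n)$ is itself a solution.

### 3.2 Updating bounds

During the sweep we keep a stack of values. When $t$ is given to $x_i$, we pop the stack for as long as its top entry has a deadline less than $t$, and then push $t$. The entries thus increase from bottom to top. The new lower bound of $x_i$ is the least entry that is at least $\min_i$. There is such an entry, since $t$ itself qualifies.

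Figure 1 gives the whole algorithm. Lines 1–4 carry out Glover's rule. The heap `Q` holds the waiting variables, the list `P` holds those not yet reached, and line 1 skips the values at which no variable is waiting. Lines 5–7 operate the stack `S`, where each entry is stored with its deadline.

```
   P = list of the indices 1..n in non-decreasing order of min
   Q = empty heap;  S = empty stack
   repeat n times {
1    if (Q is empty) t = min[first(P)] else t = t+1
2    while (P is not empty and min[first(P)] == t) move first(P) to Q
3    remove the least index i from Q
4    m[i] = t;  d(t) = max[i]
5    while (S is not empty and d(top(S)) < t) pop(S)
6    push(S, t)
7    low[i] = least entry of S that is >= min[i]
   }
   if (m[i] > max[i] for some i) return Failure
   return low
```

Figure 1: Computing all lower bounds.

**Lemma 2 (Stack)** *If $m$ is a solution, then* `low[i]` $=\min'_i$ *for every $i$.*

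**Proof:** Let $w=$ `low[i]`, and consider the stack just after $m_i$ is pushed. Write its entries from $w$ to the top as
$$w=w_0<w_1<\dots<w_k=m_i .$$
Note that as long as an entry stays on the stack, nothing beneath it changes.

*Some solution has $x_i=w$.* For $1\le r\le k$, the entry $w_{r-1}$ was on top when $w_r$ was pushed. Line 5 did not pop it, so $w_r\le d(w_{r-1})$. Hence $w_r$ lies in the domain of the owner of $w_{r-1}$. Also $w$ lies in the domain of $x_i$, as $\min_i\le w\le m_i$. Starting from $m$, move the owner of each $w_{r-1}$ up to $w_r$, and move $x_i$ from $w_k$ down to $w_0$. This permutes the values $w_0,\dots,w_k$ among their owners, so the result is a solution.

*No solution has $x_i<w$.* Let $v\in[\min_i,w)$. By (1), $v$ has an owner, so it was pushed before $w$. By the choice of $w$, it is no longer on the stack. It was therefore popped before $w$ was pushed, in a round with $t\le w$. This means that $d(v)<t\le w$, and Lemma 1 applies. ∎

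This completes the proof that the algorithm is correct.

**Example 2** Table 1 traces the algorithm on Example 1. At $t=4$, the entries $3,4$ show that $x_3$ can take the value 3 if $x_1$ moves up to 4. At $t=5$, the values $4,3,2$ are popped, which raises the lower bound of $x_4$ from 2 to 5.

| $t$ | owner $x_i$ | $\min_i$ | $d(t)$ | popped | stack | `low[i]` |
|---|---|---|---|---|---|---|
| 1 | $x_6$ | 1 | 6 | | 1 | 1 |
| 2 | $x_2$ | 2 | 4 | | 1, 2 | 2 |
| 3 | $x_1$ | 3 | 4 | | 1, 2, 3 | 3 |
| 4 | $x_3$ | 3 | 4 | | 1, 2, 3, 4 | 3 |
| 5 | $x_4$ | 2 | 5 | 4, 3, 2 | 1, 5 | 5 |
| 6 | $x_5$ | 3 | 6 | 5 | 1, 6 | 6 |

Table 1: The six rounds of Figure 1 on Example 1.

### 3.3 Time complexity

Each index enters and leaves the heap once. Each of the $n$ owned values is pushed once and popped at most once. The stack is a sorted array, so line 7 is a binary search. Including the initial sorting, the time is $O(n\log n)$. This proves Theorem 1(i).

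For part (ii) we replace both the heap and the binary search by a standard structure. It is a special case of the one of Gabow and Tarjan [2], which [6] also uses. We include the usual proof of this case to keep the paper self-contained.

**Lemma 3 (Successor)** *Let $T=[1,n+1]$ initially. For $k\in[1,n]$, let* `delete(k)` *remove a member $k$ from $T$, and let* `next(k)` *return the least member of $T$ that is at least $k$. On a word RAM, initialization and any $O(n)$ such operations take $O(n)$ time.*

**Proof:** Put $b=\lceil\log_2(n+1)\rceil$. Cut $[1,n+1]$ into $B=\lceil (n+1)/b\rceil$ consecutive blocks of at most $b$ elements, and store the members of $T$ in each block as a bit mask. Tabulate the position $\lambda(z)$ of the lowest set bit of each nonzero mask $z$, using $\lambda(z)=0$ for odd $z$ and $\lambda(z)=1+\lambda(z/2)$ for even $z$. This takes $O(2^b)=O(n)$ time.

Group each nonempty block with the run of empty blocks just before it. The last block always contains $n+1$, so every block is in a group. Each block stores the name of its group, and each group stores its first and last block.

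For `next(k)`, a shift and a table lookup find the answer if it is in the block of $k$. Otherwise, take the group containing the following block, and return the least member of that group's last block. Both cases take constant time.

For `delete(k)`, clear one bit. If the block becomes empty, merge its group with the next group by renaming the blocks of the smaller one. Whenever a block is renamed, the size of its group at least doubles. There are thus at most $B\log_2B\le Bb=O(n)$ renamings in all. ∎

We now compute the output of Figure 1 in three linear passes.

1. *Owned values.* The successive values of $t$ do not depend on which index line 3 removes, only on how many remain. Run the $n$ rounds of lines 1–3 with an ordinary queue as `Q`. This yields the owned values $s_1<\dots<s_n$. It also yields the round $r_i$ in which $i$ enters `Q`, which satisfies $s_{r_i}=\min_i$.

2. *Owners.* By (1), $m_i$ is the first of $s_{r_i},s_{r_i+1},\dots$ that is not owned by any of $x_1,\dots,x_{i-1}$. So for $i=1,\dots,n$, let $k=\texttt{next}(r_i)$, record that $x_i$ owns $s_k$, and call $\texttt{delete}(k)$. Report failure if some $m_i>\max_i$.

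3. *Bounds.* With a fresh set $T$, run lines 5–7 for $t=s_1,\dots,s_n$, calling $\texttt{delete}(k)$ whenever $s_k$ is popped. Just after $m_i=s_h$ is pushed, the stack consists of the values $s_k$ with $k\in T$ and $k\le h$. Since $r_i\le h$ and $h\in T$, the answer to line 7 is $s_{\texttt{next}(r_i)}$.

By Lemma 3 the total time is $O(n)$. This proves Theorem 1(ii). ∎

Computing the greedy matching by set union, as in the second pass, goes back to Lipski and Preparata [5]. Bessiere et al. [1] use the same technique for a generalization of alldifferent.

## 4 Comparison with earlier proofs

The proofs through Hall intervals [6, 8] start from a characterization of bounds consistency that is derived from Hall's theorem. They must then show that the algorithm finds every relevant Hall interval. In [6] this involves capacities, a domination lemma, a zero test, and two pointer structures whose cost is bounded by a potential function. We use only the pigeonhole direction of that characterization, and prove it within Lemma 1. There is no need to show that all Hall intervals have been found, because Lemma 2 exhibits a solution attaining each bound.

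The proof through matchings [7] starts from the characterization, by alternating paths and cycles, of the edges that lie in some maximum matching. It must compute the strongly connected components of an implicitly represented graph, account for unmatched values, and recover the bounds from the components. The exchange in Lemma 2 is an alternating cycle of a special kind, in which one variable moves down and all the others move up. The lemma shows that, from the greedy solution, such cycles reach every lower bound. They appear as top segments of the stack, so no graph search is needed and unmatched values need no separate treatment.

This comparison concerns the proofs. We have not implemented Figure 1, and we make no claim about its practical speed relative to the propagator measured in [6].

## 5 Conclusions

We gave a self-contained proof that an alldifferent constraint over integer intervals can be made bounds consistent in $O(n\log n)$ time, and in linear time after sorting on a word RAM. Correctness rests on one property of the greedy assignment and two short lemmas. The same stack supplies each new bound, a solution that attains it, and the reason that no smaller value is possible.
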